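# Worst-Case Value-at-Risk Optimization with Euclidean Wasserstein Distance: A Sharp Tractability Threshold for Gaussian Nominal Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When returns are Gaussian, a long-only portfolio of minimum Value-at-Risk (VaR) at a level $\alpha<1/2$ can be found by conic programming. Gao and Kleywegt showed that the worst-case VaR over a Wasserstein ball around such a distribution is easy to evaluate, and left open whether it is easy to minimize. We answer this question for fixed rational values of $\alpha$, the Wasserstein order $p\ge1$, and the radius.

We obtain three results. (i) For the Euclidean norm there is an explicit threshold $\kappa^*(\alpha,p)$. The problem is convex whenever the condition number of the covariance matrix is at most $\kappa^*$, and it is NP-hard under any larger bound on the condition number. (ii) The hardness concerns high accuracy: for any covariance matrix and any $\ell_r$ norm, $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ convex programs give an error of $\varepsilon$ relative to the risk term of the objective. (iii) When the covariance matrix is unrestricted, the exponent $1/2$ in the running time cannot be lowered unless the strong exponential time hypothesis fails.

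## 1. Introduction

An investor divides one unit of wealth among $K$ assets with random returns $\xi$, using weights $w$ in the simplex $X:=\{w\in\mathbb R^K_+:\sum_k w_k=1\}$. The investor has a nominal model $\nu=N(m,\Sigma)$ with $\Sigma\succ0$, and wants protection against all distributions in
$$\mathfrak M:=\{\mu: W_p(\mu,\nu)\le\theta\}.$$
Here $W_p$ is the Wasserstein distance of order $p$ induced by a norm $\|\cdot\|$. Writing $\mathrm{VaR}^\mu_\alpha$ for the upper $(1-\alpha)$-quantile under $\mu$, the investor solves
$$\min_{w\in X}\ \Big\{V(w):=\sup_{\mu\in\mathfrak M}\mathrm{VaR}^\mu_\alpha[-w^\top\xi]\Big\}.\tag{P}$$

Gao and Kleywegt [6, Section 4.3] used their description of worst-case distributions to reduce the evaluation of $V(w)$ to a scalar equation. They cautioned that optimizing over $w$ might be difficult. This paper determines how far their tractability result extends to (P).

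### 1.1. Motivation: Does Robustness Preserve Convexity?

For $\alpha<1/2$, the nominal version of (P) is a second-order cone program (Kataoka [10]). It remains one when $\mathfrak M$ is defined by a mean and a covariance (El Ghaoui et al. [4]), or by a $\phi$-divergence, which only changes the level $\alpha$ (Jiang and Guan [9]). Any difficulty in (P) must therefore come from the Wasserstein ball.

The objective $V$ involves two norms of $w$: its standard deviation and the dual of the transport norm. It combines them through a *concave* function. We show that this concavity has no effect on tractability until the two norms differ by a specific amount, and that it causes NP-hardness as soon as they differ by more.

### 1.2. Related Work

The closest positive results are those of Chen and Xie [3] and Shen and Jiang [14]. They obtain a second-order cone formulation when the transport norm is the Mahalanobis norm of $\Sigma$, so that the two norms coincide. Our convexity result gives the exact amount of mismatch that can be tolerated. Its reduction to $2\times2$ matrices is similar to the analysis of products of quadratic forms by Lin and Sinnamon [11].

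For an empirical nominal distribution, Wasserstein chance-constrained programs have mixed-integer formulations (Chen et al. [2]) and are strongly NP-hard (Xie and Ahmed [17]). In that setting the nominal problem is already combinatorial. We know of no earlier hardness result for (P) with a Gaussian nominal distribution.

Quadratic programming with one negative eigenvalue is NP-hard (Pardalos and Vavasis [12]), even over the simplex [19]. We need a more restrictive statement, in which the Hessian is arbitrarily close to a given orthogonal projector, and we prove it directly.

Our constructions borrow several ideas. Fearnley et al. [5] simulate circuits by quadratic penalties with geometrically decreasing weights. Yarotsky [18] expresses the square function through iterated tent maps. Multiplying constraints and then linearizing is due to Sherali and Adams [15]; see Bogomolov et al. [1] for a related treatment of the moment curve. Discretizing the concave part of an objective is the method of Vavasis [16].

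### 1.3. Main Contributions

Throughout, $\alpha\in(0,1/2)$, $p\in[1,\infty)$ and $\theta>0$. In statements about complexity they are fixed rational numbers.

- *A Dichotomy.* For the Euclidean norm and any interval $[l,L]$ with $0<l<L$, one scalar inequality decides the complexity of (P) over covariance matrices with spectrum in $[l,L]$. If it holds, every instance is convex. If it fails, the problem is NP-hard (Theorem 1).
- *An Explicit Threshold.* The dichotomy yields a critical condition number $\kappa^*(\alpha,p)$. For a fixed interval, hardness occurs only at intermediate radii (Corollary 1).
- *The Cost of Accuracy.* For any $\ell_r$ norm, (P) can be approximated in time $\varepsilon^{-1/2}$ times a polynomial in the input length (Theorem 2). For unrestricted $\Sigma$, this exponent is optimal under the strong exponential time hypothesis (Theorem 3).

Section 2 gives a formula for $V$ and defines the computational problem. Section 3 proves the dichotomy, and Section 4 treats approximation. Section 5 discusses two consequences, and Section 6 concludes. Three auxiliary lemmas are proved in the Appendices.

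## 2. Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_*$ for the dual of the transport norm. Let $\varphi$ be the standard normal density, let $z>0$ be its $(1-\alpha)$-quantile, and let $\sigma(w):=\sqrt{w^\top\Sigma w}$.

Let $\nu_w$ be the nominal distribution of $-w^\top\xi$. Proposition 5 of [6] states that, if $\nu$ has a positive density, then $V(w)$ is the unique solution $q$ of
$$\int_{\mathrm{VaR}^\nu_\alpha[-w^\top\xi]}^q(q-s)^p\,\nu_w(ds)=\theta^p\|w\|_*^p .$$
Let $g:[0,\infty)\to[z,\infty)$ be the inverse of
$$F(u):=\Big(\int_z^u(u-y)^p\varphi(y)\,dy\Big)^{1/p}.$$
Standardizing $\nu_w$ gives
$$V(w)=-m^\top w+R(w),\qquad R(w):=G(\sigma(w),\|w\|_*),\qquad G(\sigma,r):=\sigma\,g(\theta r/\sigma).\tag{1}$$
We call $R$ the *risk term*. With $R(0):=0$, formula (1) defines $R$ and $V$ on all of $\mathbb R^K$, and both are positively homogeneous. For $t>0$, let
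$$A(t):=g(t)-tg'(t),\qquad B(t):=tg'(t),\qquad C(t):=-t^2g''(t).$$

**Lemma 1 (Properties of $g$).**

(i) *$g$ is real analytic on $(0,\infty)$, and $A>z$, $B>0$, $C>0$. In particular, $g$ is concave and $G$ is increasing in each argument.*

(ii) *$C/B$ is bounded, $C/A\to0$ as $t\to0$, and $C/B\to0$ as $t\to\infty$.*

(iii) *$z+\alpha^{-1/p}t\le g(t)\le\alpha^{-1/p}t+O(1)$, and $g(t)=z+O(\sqrt t)$ as $t\to0$.*

(iv) *For rational $t>0$, the values of $g,A,B,C$ can be computed within $2^{-N}$ in time polynomial in $N$ and the encoding length of $t$.*

Our lower bounds hold for the following weak form of (P).

**Definition 1 (Gap problem).** An instance of GAP consists of rational $m$, $\Sigma\succ0$ and $\varepsilon\in(0,1/2)$, encoded in binary. It is a *yes-instance* if $V(w)\le-\varepsilon R(w)$ for some $w\in X$. It is a *no-instance* if $V(w)>0$ for all $w\in X$. The task is to distinguish these two cases.

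Adding a constant to all entries of $m$ shifts $V$ by a constant on $X$, so the threshold zero is no restriction. By homogeneity, $X$ may be replaced by $\mathbb R^K_+\setminus\{0\}$ in the definition.

We use two standard hypotheses about formulas with $n$ variables [8]. The exponential time hypothesis (ETH) says that, for some $c>0$, 3SAT cannot be solved in time $O(2^{cn})$. The strong exponential time hypothesis (SETH) says that for every $c<1$ there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{cn})$. We assume that the clauses of a formula are distinct and that no clause mentions a variable twice. The symbol "poly" denotes a polynomial in the input length.

## 3. The Threshold for Tractability

In this section the transport norm is Euclidean. For $0<l<L$, let $\mathcal S[l,L]$ be the set of symmetric matrices, of any size, with spectrum in $[l,L]$. Constants may depend on $\alpha,p,\theta,l,L$, but never on the dimension. Define
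$$\Delta_{l,L}(a):=A\,lL+B\,a^2-C\,(L-a)(a-l),$$
where $A,B,C$ are evaluated at $t=\theta/\sqrt a$. The inequality that decides the complexity of (P) is
$$\Delta_{l,L}(a)\ge0\qquad\text{for all }a\in[l,L].\tag{T}$$

### 3.1. Convexity

**Lemma 2 (Hessian of the risk term).** *Let $\Sigma\in\mathcal S[l,L]$.*

(i) *Let $|w|=1$ and $a:=w^\top\Sigma w$, and evaluate $A,B,C$ at $\theta/\sqrt a$. Then $\nabla R(w)=A\Sigma w/\sqrt a+\sqrt a\,Bw$ and $\nabla^2R(w)w=0$. For $h\perp w$,*
$$a^{3/2}\,h^\top\nabla^2R(w)h=Aa\,h^\top\Sigma h+Ba^2|h|^2-(A+C)(h^\top\Sigma w)^2.\tag{2}$$

(ii) *There is a constant $M$ such that, for $1/2\le|w|\le2$ and $\Sigma\in\mathcal S[l,L]$, the matrix $\nabla^2R(w)$ is $M$-Lipschitz in $w$ and in $\Sigma$. Matrices are measured in the operator norm.*

**Proposition 1 (Sufficient condition for convexity).** *If* (T) *holds, then $V$ is convex on $\mathbb R^K$ for every $m$ and every $\Sigma\in\mathcal S[l,L]$.*

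*Proof of Proposition 1.* Let $w,h$ be orthonormal, and let $\begin{pmatrix}a&b\\b&c\end{pmatrix}$ represent the quadratic form $\Sigma$ on their span. Its eigenvalues satisfy $l\le l'\le a\le L'\le L$. Moreover, $ac-b^2=l'L'$ and $b^2=(L'-a)(a-l')$. The right side of (2) therefore equals $\Delta_{l',L'}(a)$.

This expression is increasing in $l'$, so it is at least $\Delta_{l,L'}(a)$. The latter is affine in $L'\in[a,L]$, positive at $L'=a$, and nonnegative at $L'=L$. Hence $\nabla^2R\succeq0$ away from the origin. On a line through the origin, $R$ is a positive multiple of $|w|$. Thus $R$ is convex on every line. ∎

### 3.2. Hardness

When (T) barely fails, very little negative curvature is available. We first encode satisfiability in a quadratic function that is arbitrarily close to being convex. In any dimension $k\ge2$, let
$$v:=(1,-1,0,\dots,0)^\top/\sqrt2 .$$

**Lemma 3 (Nearly convex quadratic programs).** *Fix $\delta>0$. Given a 3CNF formula with $n$ variables, one can construct in polynomial time a rational $\gamma\in[2^{-O(n)},1/4]$ and a rational quadratic function*
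$$q(y)=\tfrac12y^\top(I-vv^\top+E)y-\beta^\top y+q_0,$$
*with $E$ symmetric, $\|E\|_{\rm op}\le\delta$, $|\beta|\le2$ and $q_0\ge1/4$, such that the following hold.*

(i) *If the formula is satisfiable, then $q(y)=0$ for some $y\ge0$ with $|y|\le2$.*

(ii) *Otherwise, $q(y)\ge\gamma$ for all $y\ge0$.*

*Proof of Lemma 3.* Suppose the formula has $J$ clauses. Introduce variables $x_i^+,x_i^-$ for $0\le i\le n$, and $s_j$ for $1\le j\le J$. For $i\ge1$, the variables $x_i^+$ and $x_i^-$ represent the $i$th Boolean variable and its negation. Let $\ell_j$ be the sum of the variables representing the literals of clause $j$, and put
$$u_1:=x_0^+-x_0^-,\qquad u_i:=2(x_{i-1}^++x_{i-1}^-)-1\quad(2\le i\le n).$$
Fix a rational $\omega$ with $0<\omega\le\min\{1/2,\delta/20\}$, and let $\omega_*:=\omega^{n+1}/J$. Define
$$2q:=\tfrac12(x_0^++x_0^--1)^2+\sum_{i=1}^n\omega^{2i}\big[(x_i^+-x_i^--u_i)^2+2x_i^+x_i^-\big]+\omega_*^2\sum_{j=1}^J(s_j-\ell_j+2^{-n})^2.$$
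We regard $q$ as a function of the scaled variables $y_i^\pm:=\omega^ix_i^\pm$ and $y'_j:=\omega_*s_j$, with $y_0^+,y_0^-$ listed first.

*Coefficients.* In the scaled variables,
$$2q(y)=\tfrac12(y_0^++y_0^--1)^2+|Py-Uy+d|^2+2\sum_{i=1}^ny_i^+y_i^-.$$
The entries of $Py$ are $y_i^+-y_i^-$ for $i\ge1$, and $y'_j$. Those of $Uy$ are the linear parts of $\omega^iu_i$ and $\omega_*\ell_j$. The nonzero entries of $d$ are $\omega^i$ for $2\le i\le n$, and $J$ copies of $\omega_*2^{-n}$. Consequently,
$$\|P\|_{\rm op}\le\sqrt2,\qquad |Uy|^2\le(8+3)\,\omega^2|y|^2,\qquad |d|\le1/3.$$
Since $\frac12(y_0^++y_0^-)^2+|Py|^2+2\sum_{i\ge1}y_i^+y_i^-=|y|^2-(v^\top y)^2$, the function $q$ has the stated form with
$$E=U^\top U-P^\top U-U^\top P,\qquad \beta=\tfrac12(1,1,0,\dots,0)^\top-(P-U)^\top d,\qquad q_0=\tfrac14+\tfrac12|d|^2.$$
Using $\|U\|_{\rm op}\le4\omega$, we obtain $\|E\|_{\rm op}\le20\omega\le\delta$ and $|\beta|\le2$.

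*(i)* Take a satisfying assignment. Start from $r_n:=1/2$. For $i=n,\dots,1$, set $u_i:=r_i$ if variable $i$ is true and $u_i:=-r_i$ otherwise, and then set $r_{i-1}:=(1+u_i)/2$. By backward induction,
$$2^{i-n-1}\le r_i\le1-2^{i-n-1}.\tag{3}$$
Let $x_0^\pm:=(1\pm u_1)/2$, and let $x_i^\pm:=\max\{\pm u_i,0\}$ for $i\ge1$. These values are consistent with the earlier definition of the $u_i$. By (3), every true literal has value at least $2^{-n}$, so $s_j:=\ell_j-2^{-n}$ lies in $[0,3]$. Every term of $q$ vanishes, and $|y|^2\le1+1/3+9/16\le4$.

*(ii)* Let $\tau:=2^{-n-2}$ and $\gamma:=\omega_*^2\tau^2/2$. Since $J=O(n^3)$, we have $\gamma\ge2^{-O(n)}$. Suppose that $y\ge0$ and $q(y)<\gamma$. Every term of $q$ is nonnegative, so $\min\{x_i^+,x_i^-\}<\tau$ for all $i\ge1$, and $\ell_j>2^{-n}-\tau=3\tau$ for all $j$. Each clause thus contains a literal of value greater than $\tau$. Declaring variable $i$ true exactly when $x_i^+>\tau$ satisfies the formula. ∎

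Next we realize these Hessians by covariance matrices in $\mathcal S[l,L]$. A local expansion is not enough, because a distant portfolio could be better than all the portfolios that encode the formula. We exclude this by perturbing an instance that lies exactly on the boundary of convexity.

Write $w=(w_0,y)\in\mathbb R\times\mathbb R^k$ and $e_0:=(1,0)$, and let
$$D(w):=R(w)-\nabla R(e_0)^\top w.$$
Homogeneity gives $D(e_0)=0$.

**Lemma 4 (Prescribing the Hessian).** *Suppose that* (T) *fails. There are positive constants $a,b,c,e,\rho,\delta,c_1$ and a compact interval $\mathcal I\subset(l,L)$ with the following property. For every $k\ge2$ and every symmetric $k\times k$ matrix $E$ with $\|E\|_{\rm op}\le\delta$, the matrix*
$$\Sigma=\begin{pmatrix}a&b\,v^\top\\ b\,v&\ aI+(c-a)vv^\top+eE\end{pmatrix}\tag{4}$$
*has spectrum in $\mathcal I$, and*

(i) *$\big|D(1,y)-\frac\rho2\,y^\top(I-vv^\top+E)y\big|\le M|y|^3$ whenever $|y|\le1$;*

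(ii) *$D(w)\ge c_1|y|^2$ whenever $w=(w_0,y)\ge0$ and $|w|=1$.*

*The numbers $a,b,c,e,\rho$ and the entries of $\nabla R(e_0)$ can be computed to $N$ bits in time polynomial in $N$.*

*Proof of Lemma 4.* Shrink $[l,L]$ continuously to its midpoint. The minimum of $\Delta$ over the current interval varies continuously, starts negative, and ends positive. Hence there is an interval $[l_0,L_0]\subset(l,L)$ on which $\Delta_{l_0,L_0}$ has minimum zero. A minimizer $a_0$ is an interior point, because $\Delta_{l_0,L_0}$ is positive at the endpoints. Put
$$b_0:=\sqrt{(L_0-a_0)(a_0-l_0)},\qquad c_0:=l_0+L_0-a_0.$$

For $(a,b)$ near $(a_0,b_0)$, evaluate $A,B,C$ at $\theta/\sqrt a$ and define
$$c:=\frac{(A+C)b^2-Ba^2}{Aa},\qquad e:=\frac{a(A+B)}A,\qquad \rho:=\sqrt a\,(A+B).$$
Substituting (4) into Lemma 2(i) gives
$$\nabla R(e_0)=\big(\rho,\ Ab\,v/\sqrt a\big),\qquad \nabla^2R(e_0)=\begin{pmatrix}0&0\\0&\rho\,(I-vv^\top+E)\end{pmatrix}.\tag{5}$$
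Statement (i) follows from Taylor's theorem and Lemma 2(ii), provided that the spectrum of $\Sigma$ lies in $[l,L]$.

Let $\Sigma_0,R_0,D_0,\rho_0$ correspond to $(a,b,E)=(a_0,b_0,0)$. The equation $\Delta_{l_0,L_0}(a_0)=0$ says that $c=c_0$ in this case. The eigenvalues of $\Sigma_0$ are therefore $l_0$, $L_0$ and $a_0$. By Proposition 1, $R_0$ is convex.

Let $w=(w_0,y)\ge0$ be a unit vector, and put $h:=w-e_0$. Then $|h|^2=2(1-w_0)\le2|y|^2$, and so $|h|^3\le3|y|^2$. Every point of the segment from $e_0$ to $w$ has norm between $1/\sqrt2$ and $1$, and
$$D(w)=\int_0^1(1-s)\,h^\top\nabla^2R(e_0+sh)\,h\,ds.\tag{6}$$
Because $y\ge0$, we have $(v^\top y)^2\le|y|^2/2$. Thus (5) gives $h^\top\nabla^2R_0(e_0)h\ge\rho_0|y|^2/2$. Lemma 2(ii) and the convexity of $R_0$ now yield
$$D_0(w)\ \ge\ |y|^2\int_0^1(1-s)\max\{0,\ \rho_0/2-3Ms\}\,ds\ =:\ 2c_1|y|^2,$$
where $c_1>0$.

Fix $(a,b)$ close to $(a_0,b_0)$, with $\sqrt a$ and $b$ rational, and fix $\delta$ small. This makes $\|\Sigma-\Sigma_0\|_{\rm op}$ as small as we wish, uniformly in $k$ and $E$. We can thus ensure that the spectrum stays in a compact subinterval of $(l,L)$ and that $M\|\Sigma-\Sigma_0\|_{\rm op}\le c_1$. By (6),
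$$|D(w)-D_0(w)|\le c_1|h|^2/2\le c_1|y|^2,$$
which proves (ii). The last assertion follows from (5) and Lemma 1(iv). ∎

**Theorem 1 (Convex or NP-hard).** *Fix rational $\alpha\in(0,1/2)$, $p\ge1$ and $\theta>0$, and real $0<l<L$. Let the transport norm be Euclidean, and restrict $\Sigma$ to $\mathcal S[l,L]$.*

(i) *If* (T) *holds, then* (P) *is convex. It can be solved with additive error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

(ii) *If* (T) *fails, then* GAP *is NP-hard, and hence so is deciding whether $\min_XV\le0$. Under ETH, there is also a constant $c_*>0$ such that* GAP *cannot be solved in time $\varepsilon^{-c_*}\,\mathrm{poly}$.*

*Proof of Theorem 1.* Statement (i) follows from Proposition 1, Lemma 1(iv), and the ellipsoid method [7].

For (ii), take the constants of Lemma 4. Given a 3CNF formula, apply Lemma 3 with this $\delta$, and define $\Sigma$ by (4). Let $Q:=\max\{1,3\rho/c_1\}$. Let $\eta:=c_2\gamma$, where $c_2>0$ is a rational constant small enough that
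$$2Q\eta\le1,\qquad M\eta(2Q)^3\le\rho\gamma/4.$$
Choose the mean vector
$$m:=\nabla R(e_0)+\rho\,\big(\eta^2(\gamma/2-q_0),\ \eta\beta\big).$$
Then
$$V(w_0,y)=D(w_0,y)+\rho\eta^2(q_0-\gamma/2)\,w_0-\rho\eta\,\beta^\top y.\tag{7}$$
By Lemma 4(i),
$$\big|V(1,\eta y)-\rho\eta^2\big(q(y)-\gamma/2\big)\big|\le\rho\eta^2\gamma/4\qquad\text{for }|y|\le2Q.\tag{8}$$
Put $\chi:=\rho\eta^2\gamma/8$.

Suppose that the formula is satisfiable. By Lemma 3(i) and (8), $V(1,\eta y)\le-2\chi$ for some $y\ge0$ with $\eta|y|\le1$. Hence $V\le-\chi$ at some nonnegative unit vector.

Suppose that it is unsatisfiable, and let $w=(w_0,y)$ be any nonnegative unit vector. There are two cases.

*Case 1: $|y|\ge Q\eta$.* By (7), Lemma 4(ii), and $q_0\ge\gamma$,
$$V(w)\ge c_1|y|^2-2\rho\eta|y|\ge\rho\eta|y|\ge\rho\eta^2\ge\chi.$$

*Case 2: $|y|<Q\eta$.* Then $w_0\ge1/2$, and $w=w_0(1,\eta\tilde y)$ with $\tilde y\ge0$ and $|\tilde y|\le2Q$. By Lemma 3(ii) and (8), $V(w)\ge2\chi w_0\ge\chi$.

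It remains to make the data rational. On the unit sphere, $R$ is bounded by a constant $\bar R$ and is a Lipschitz function of $w^\top\Sigma w$. Since $\chi\ge2^{-O(n)}$, we can round $m$ and $\Sigma$ to polynomially many bits so that $V$ changes by at most $\chi/2$ on the sphere and the spectrum stays in $[l,L]$.

Choose a rational $\varepsilon=\Theta(\chi)$ with $\varepsilon\le\min\{1/4,\chi/(2\bar R)\}$. Satisfiable formulas now give yes-instances, and unsatisfiable formulas give no-instances. The reduction takes polynomial time, and $1/\varepsilon=2^{O(n)}$. Both claims follow. ∎

To express the result in terms of the condition number, define
$$\Lambda:=\min_{t>0}\Big(1+\frac{A(t)}{C(t)}\Big)\Big(1+\frac{B(t)}{C(t)}\Big),\qquad \kappa^*(\alpha,p):=\big(\sqrt\Lambda+\sqrt{\Lambda-1}\big)^2.\tag{9}$$
The minimum is attained by Lemma 1(ii), and so $1<\kappa^*<\infty$.

**Corollary 1 (Critical condition number).** *Let $\alpha,p$ be as in Theorem 1, and let the transport norm be Euclidean.*

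(i) *If $\Sigma$ has condition number at most $\kappa^*$, then* (P) *is convex for every $m$ and every $\theta>0$.*

(ii) *For every $\kappa>\kappa^*$ and every fixed rational $\theta>0$, problem* (P) *is NP-hard over covariance matrices with condition number at most $\kappa$.*

(iii) *For fixed $[l,L]$, the set of radii for which* (T) *fails is open, bounded, and bounded away from zero. It is nonempty if and only if $L/l>\kappa^*$.*

*Proof of Corollary 1.* With $t$ held fixed, the expression defining $\Delta_{l,L}$ is the quadratic polynomial
$$(B+C)a^2-C(l+L)a+(A+C)lL.$$
It takes a negative value exactly when $(l+L)^2/(4lL)>(1+A/C)(1+B/C)$. By its original form, it can do so only at points $a\in(l,L)$. A pair $(t,a)$ with a negative value therefore exists if and only if $(l+L)^2/(4lL)>\Lambda$, that is, if and only if $L/l>\kappa^*$. Together with Proposition 1, this proves (i).

For such a pair, (T) fails at the radius $t\sqrt a$. Multiplying $l,L,a$ by a common factor makes this radius equal to any prescribed $\theta$. Thus (ii) follows from Theorem 1.

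In (iii), openness follows from continuity. Moreover, $\Delta_{l,L}\ge AlL+Bl^2-CL^2$ on $[l,L]$. By Lemma 1(ii), this bound is positive when $\theta$ is sufficiently small or sufficiently large. ∎

**Example 1 (Order one).** For $p=1$, let $\Phi$ be the standard normal distribution function. Then $F'(u)=\Phi(u)-(1-\alpha)$ and $F(u)=uF'(u)+\varphi(u)-\varphi(z)$. At $t=F(u)$,
$$B=F/F',\qquad A=u-B,\qquad C=F^2\varphi(u)/(F')^3.$$
For $\alpha=0.05$, a numerical evaluation of (9) gives $\Lambda\approx78.4$, near $u=2.19$, and $\kappa^*\approx311$. No proof uses these values.

## 4. The Cost of Accuracy

In this section $\Sigma\succ0$ is arbitrary. The transport norm is an $\ell_r$ norm, with $r\ge1$ rational or $r=\infty$.

### 4.1. An Approximation Scheme

**Theorem 2 (Approximation by convex programs).** *Fix $\alpha\in(0,1/2)$, $p\ge1$ and $\theta>0$. For $\varepsilon\in(0,1/2)$ there is a set $\mathcal T$ of $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ positive numbers, depending only on $\alpha,p,\varepsilon$, such that the convex functions*
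$$V_s(w):=-m^\top w+A(s)\,\sigma(w)+\theta g'(s)\,\|w\|_*$$
*satisfy*
$$V\ \le\ \min_{s\in\mathcal T}V_s\ \le\ V+\tfrac\varepsilon2R.\tag{10}$$
*For rational $\alpha,p,\theta$, problem* GAP *can consequently be solved in time $\varepsilon^{-1/2}\,\mathrm{poly}$.*

*Proof of Theorem 2.* The tangent $g_s(t):=A(s)+g'(s)t$ dominates $g$, which gives the first inequality in (10).

Let $h:=2^{-N}$. Divide each dyadic interval $[2^i,2^{i+1}]\subset[h^4,h^{-2}]$ into $1/h$ equal parts, and let $\mathcal T$ be the set of endpoints. It has $6N2^N+1$ elements, and consecutive elements have ratio at most $1+h$. Let $\Gamma:=\sup C/B$, so that $|g''(t)|\le\Gamma g(t)/t^2$. We bound the error of a suitable tangent in three ranges, using Lemma 1(iii) in the last two.

- If $s\in\mathcal T$ and $s\le t\le(1+h)s$, Taylor's theorem gives $g_s(t)-g(t)\le\Gamma h^2g(t)/2$.
- If $t\le s=h^4$, then $g_s(t)\le g(s)\le z+O(h^2)\le(1+O(h^2))\,g(t)$.
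- If $t\ge s=h^{-2}$, then $g_s(t)\le t\,g(s)/s\le(1+O(h^2))\,\alpha^{-1/p}t\le(1+O(h^2))\,g(t)$.

Choosing $h^2=\Theta(\varepsilon)$ with a small enough constant proves (10).

On $X$ we have $R(w)\ge\theta\|w\|_*\ge\theta/K$. Hence $\min_s\min_XV_s$ is at most $-\varepsilon\theta/(2K)$ on yes-instances and is positive on no-instances. By Lemma 1(iv) and the ellipsoid method, each of the convex programs can be solved to the required precision in polynomial time. ∎

Minimizing each $V_s$ over $X$ and keeping the best solution gives a portfolio $\hat w$ with $V(\hat w)\le V(w)+\frac\varepsilon2R(w)$ for all $w\in X$. Conversely, any method with this guarantee solves GAP after one evaluation of $V(\hat w)$. The next lower bound therefore applies to all such methods.

### 4.2. A Matching Lower Bound

The reduction of Theorem 1 loses a constant factor in the exponent. To reach $1/2$, we must encode $n$ Boolean variables with a gap of about $4^{-n}$. The next lemma does this for a parabola.

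**Lemma 5 (A cone above the parabola).** *Given a CNF formula with $n$ variables, let $\gamma:=4^{1-n}/n^2$. One can construct in polynomial time a homogeneous rational linear system in nonnegative variables $(\tau,x)$, which implies that every coordinate of $x$ is at most $\tau$, together with rational linear forms $s$ and $\lambda$. The cone $\mathcal C$ of attainable triples $(\tau,s,\lambda)$ has the following properties.*

(i) *Every triple satisfies $|s|\le\tau$, $0\le\lambda\le\tau$, and $\tau\lambda\ge s^2$.*

(ii) *If the formula is satisfiable, then $(1,s,s^2)\in\mathcal C$ for some $s$.*

(iii) *Otherwise, every triple satisfies $\tau\lambda\ge s^2+\gamma\tau^2$.*

The nonlinear part of $V$ is not a parabola, and restricting it to a range on which it is close enough to one would shrink the gap. We instead represent $O(n)$ terms of its Taylor series by linear variables.

**Theorem 3 (Optimality of the exponent).** *Fix rational $\alpha\in(0,1/2)$, $p\ge1$, $\theta>0$, and an $\ell_r$ transport norm. Under SETH, there is no $\delta>0$ for which* GAP, *with $\Sigma\succ0$ unrestricted, can be solved in time $\varepsilon^{-1/2+\delta}\,\mathrm{poly}$.*

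*Proof of Theorem 3.* The function $\psi(\sigma):=G(\sigma,1)$ is real analytic, and $\psi''(1)=-C(\theta)<0$. Hence, for a small enough rational constant $\eta\in(0,1/2]$, there is an expansion $\psi(1+\eta s)=\sum_{k\ge0}b_ks^k$ on $[-1,1]$ with
$$b_2<0,\qquad\sum_{k\ge3}\binom k2|b_k|\le\frac{|b_2|}2,\qquad|b_k|\le2^{-k}\quad(k\ge1).\tag{11}$$
Given a CNF formula, take $\mathcal C$ and $\gamma$ from Lemma 5. Choose a rational $\zeta\in[\,|b_2|\gamma/32,\ |b_2|\gamma/16\,]$ and an integer $d\ge2$ with $d=O(n)$ and $2^{-d}\le\zeta$.

*Step 1: Linearizing the powers.* Let $\mu_0:=1$, and impose on $\mu_1,\dots,\mu_d$ the constraints
$$(\mu_0,\mu_1,\mu_2)\pm(\mu_j,\mu_{j+1},\mu_{j+2})\in\mathcal C,\qquad j=0,\dots,d-2,\tag{12}$$
with a separate copy of the system of Lemma 5 for each $j$ and each sign.

For each $j$, the two values of $\tau$ add up to $2$, so all variables are bounded. Each $\mu_k$ with $k\ge1$ is a half-sum or half-difference of the forms $s$ or $\lambda$ of such a pair, and hence $|\mu_k|\le1$. After eliminating the $\mu_k$ and adding slack variables, (12) becomes a rational polytope
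$$\mathcal P=\{x\ge0:Tx=f\}$$
of polynomial encoding length, with linear forms $\mu_1(x),\dots,\mu_d(x)$.

If the formula is satisfiable, then $\mu_k=s^k$ is feasible for the number $s$ of Lemma 5(ii), because the vectors in (12) become $(1\pm s^j)(1,s,s^2)$. In particular, an empty $\mathcal P$ certifies unsatisfiability. We test this by linear programming, and assume from now on that $\mathcal P\ne\varnothing$.

Fix a point of $\mathcal P$. Let $\mathcal L$ be the linear functional on polynomials in $S$ of degree at most $d$ given by $\mathcal L[S^k]=\mu_k$. By Lemma 5(i), $\lambda-2\mu_1s+\mu_1^2\tau\ge0$ on $\mathcal C$. Applied to (12), this gives $\mathcal L[(1\pm S^j)(S-\mu_1)^2]\ge0$, that is,
$$\big|\mathcal L[S^j(S-\mu_1)^2]\big|\le\mu_2-\mu_1^2 .$$
Applying $\mathcal L$ to the identity
$$S^k-\mu_1^k-k\mu_1^{k-1}(S-\mu_1)=(S-\mu_1)^2\sum_{j=0}^{k-2}(k-1-j)\,\mu_1^{k-2-j}S^j$$
then yields $|\mu_k-\mu_1^k|\le\binom k2(\mu_2-\mu_1^2)$ for $2\le k\le d$. By (11),
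$$\sum_{k=2}^db_k(\mu_1^k-\mu_k)\ \ge\ \frac{|b_2|}2(\mu_2-\mu_1^2).\tag{13}$$
If the formula is unsatisfiable, the right side is at least $8\zeta$, by (12) with $j=0$ and Lemma 5(iii). If it is satisfiable, the left side vanishes at some point of $\mathcal P$.

Let $\pi(x)$ be a rational affine function that differs from $4\zeta+\sum_{k=0}^db_k\mu_k(x)$ by at most $\zeta$ on $\mathcal P$. It can be found in polynomial time. Indeed, by (11), the $k$th divided difference of $s\mapsto\psi(1+\eta s)$ at $0,h,\dots,kh$ differs from $b_k$ by $O(k^2h)$ when $kh\le1$. Lemma 1(iv) allows us to evaluate it with $h=2^{-\mathrm{poly}}$.

The tail of the series beyond degree $d$ is at most $\zeta$ in absolute value. Therefore
$$\min_{x\in\mathcal P}\big\{\psi(1+\eta\mu_1(x))-\pi(x)\big\}\ \begin{cases}\le-2\zeta&\text{if the formula is satisfiable,}\\ \ge2\zeta&\text{otherwise.}\end{cases}\tag{14}$$

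*Step 2: Constructing the market.* Write portfolios as $w=(w_0,\delta_1x)$. Define $\Sigma$ and $m$ by
$$\sigma(w)^2:=\big(w_0+\eta\mu_1(x)\big)^2+\Omega^2|Tx-w_0f|^2+\delta_1^2|x|^2,$$
$$m^\top w:=\pi(x)+(w_0-1)\pi(0).$$
The positive rationals $\delta_1$ and $\Omega$ are chosen below. The first expression is a positive definite quadratic form in $w$, and the second is linear in $w$. For $w\ge0$ we have $w_0\le\|w\|_*\le w_0+\delta_1\|x\|_1$.

Suppose that the formula is satisfiable. Take $w_0=1$ and a minimizer $x$ in (14). Then
$$R(w)\le G\big(1+\eta\mu_1(x)+\delta_1|x|,\ 1+\delta_1\|x\|_1\big).$$
The function $G$ is Lipschitz on $[1/4,2]^2$, and $\|x\|_1\le2^{\mathrm{poly}}$ on $\mathcal P$. A choice $\delta_1=2^{-\mathrm{poly}}$ therefore ensures that $V(w)\le-\zeta$ and $R(w)\le G(2,2)$. We obtain a yes-instance for a rational $\varepsilon=\Theta(\zeta)=\Theta(4^{-n}/n^2)$.

Suppose that the formula is unsatisfiable. Let $w\ge0$ be nonzero, and put $\varrho:=|Tx-w_0f|$. We use Hoffman's bound in the following form [13, Theorem 10.5]. If $x\ge0$ and the set $\{x'\ge0:Tx'=f'\}$ is nonempty, then this set contains a point within distance $H|Tx-f'|$ of $x$. Here $\log H$ is bounded by an explicit polynomial in the encoding length of $T$.

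Apply this with $f'=w_0f$. Since $\mathcal P$ is nonempty and bounded, the resulting point has the form $w_0\bar x$ with $\bar x\in\mathcal P$. After enlarging $H$ by a factor $2^{\mathrm{poly}}$,
$$|\mu_1(x)-w_0\mu_1(\bar x)|\le H\varrho,\qquad|m^\top w-w_0\pi(\bar x)|\le H\varrho,\qquad|\pi(\bar x)|\le H.$$
Let $\delta_2$ be a small constant multiple of $\zeta/H$.

*Case 1: $\varrho\le\delta_2w_0$.* Then $w_0>0$, since otherwise $x=0$ as well. Normalize $w_0=1$. By the monotonicity of $G$ and (14),
$$V(w)\ge\psi\big(1+\eta\mu_1(\bar x)-H\delta_2\big)-\pi(\bar x)-H\delta_2\ge2\zeta-O(H\delta_2)>0.$$

*Case 2: $\varrho>\delta_2w_0$.* Then $R(w)\ge z\,\sigma(w)\ge z\Omega\varrho$, whereas $m^\top w\le H(1+1/\delta_2)\varrho$. Choosing $\Omega>H(1+1/\delta_2)/z$ gives $V(w)>0$.

We thus obtain a no-instance, and all the data have polynomial length. An algorithm as in the statement would decide satisfiability in time $2^{(1-2\delta)n}\,\mathrm{poly}$ for every clause width. This contradicts SETH. ∎

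**Remark 1 (Scope of the lower bounds).** The covariance matrices in Theorem 3 have exponentially large condition numbers. For the Euclidean norm and condition numbers bounded by a fixed $\kappa>\kappa^*$, Theorems 1 and 2 show that, under ETH, the best exponent of $1/\varepsilon$ lies in $(0,1/2]$. We do not determine it.

## 5. Discussions

### 5.1. Choosing the Transport Norm

Suppose that $\|\xi\|^2=\xi^\top S^{-1}\xi$ with $S\succ0$. The substitution $w\mapsto S^{1/2}w$ reduces (1) to the Euclidean case. By Proposition 1 and the proof of Corollary 1, $V$ is convex at every radius whenever $S^{-1/2}\Sigma S^{-1/2}$ has condition number at most $\kappa^*$.

The formulations of [3] and [14] use $S=\Sigma$. For convexity, it suffices that $\Sigma\preceq S\preceq\kappa^*\Sigma$ up to scaling. Corollary 1(ii) shows that no larger factor guarantees tractability, unless P = NP.

### 5.2. Several Value-at-Risk Constraints

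Theorem 2 treats a single risk term. When the number of risk constraints is part of the input, condition (T) separates convexity from strong NP-hardness.

**Proposition 2 (Many constraints).** *In the setting of Theorem 1, suppose that* (T) *fails. There is a fixed rational $2\times2$ matrix $\Sigma\in\mathcal S[l,L]$ such that, with $m=0$, the following problem is strongly NP-hard: decide the feasibility of a system of linear inequalities and constraints $V(w^i)\le t_i$, in variables $w^i\in\mathbb R^2_+$ and $t_i\in\mathbb R$.*

*Proof of Proposition 2.* Choose $a$ with $\Delta_{l,L}(a)<0$, and a matrix with eigenvalues $l,L$ and upper left entry $a$. By (2), the function $y\mapsto V(1,y)$ has a negative second derivative at zero. This persists for a nearby rational matrix in $\mathcal S[l,L]$.

Hence $f(s):=V(1,\eta s)$ is strictly concave on $[0,1]$ for some rational $\eta>0$. Choose a rational affine function $b$ slightly above the chord of $f$, so that $f\le b$ on $\{0,1\}$ and $f>b$ on $[1/4,3/4]$.

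Given a 3CNF formula, represent its literals by $s_i$ and $1-s_i$, where $s_i\in[0,1]$. Impose $f(s_i)\le b(s_i)$ for each $i$, and require the literals of each clause to sum to at least $1$. Satisfying assignments are feasible. Conversely, every feasible point has a literal greater than $3/4$ in each clause, so it rounds to a satisfying assignment. All coefficients come from a fixed finite set. ∎

## 6. Conclusions

A Wasserstein ball can make Gaussian VaR minimization NP-hard, even though the nominal problem is convex and the worst-case VaR is easy to evaluate. For the Euclidean norm and covariance matrices with spectrum in a given interval, the transition occurs exactly where convexity is lost. The problem can still be approximated in time proportional to $\varepsilon^{-1/2}$, up to polynomial factors. Under SETH, this exponent is the best possible for unrestricted covariance matrices.

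## Appendix A. Proofs for Section 2

*Proof of Lemma 1.* For $k>-1$ and $u>z$, let
$$I_k(u):=\int_z^u(u-y)^k\varphi(y)\,dy=(u-z)^{k+1}\int_0^1(1-s)^k\varphi\big(z+s(u-z)\big)\,ds.$$
These functions are positive and analytic. They satisfy $I_k'=kI_{k-1}$ for $k>0$, and $I_0'=\varphi$. Thus $F=I_p^{1/p}$ is analytic with $F'>0$, and so is its inverse $g$. At $t=F(u)$,
$$B=\frac F{F'}=\frac{I_p}{I_{p-1}},\qquad A=u-B,\qquad\frac CB=\frac{FF''}{(F')^2}=\begin{cases}\varphi(u)\,I_1/I_0^2,&p=1,\\(p-1)\big(I_pI_{p-2}/I_{p-1}^2-1\big),&p>1.\end{cases}\tag{15}$$

(i) We have $0<B<u-z$, and hence $A>z$. Positivity of $C$ is immediate for $p=1$, and follows from the strict Cauchy–Schwarz inequality for $p>1$. The partial derivatives of $G$ are $A$ and $\theta g'$.

(ii) As $u\downarrow z$, we have $I_k\sim\varphi(z)(u-z)^{k+1}/(k+1)$. Hence $B\to0$ and $C/B\to1/(p+1)$, so $C/A\to0$. As $u\to\infty$, splitting the integral at $u/2$ gives $I_k\sim\alpha u^k$, so $C/B\to0$. By continuity, $C/B$ is bounded.

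(iii) Let $Y$ be standard normal. Then $F(u)$ is the $L^p$ norm of $\max\{u-Y,0\}\mathbf 1_{\{Y>z\}}$. It follows that
$$\alpha^{1/p}u-\|Y\|_{L^p}\le F(u)\le\alpha^{1/p}(u-z),$$
where the first inequality is Minkowski's. The asymptotic formula at $z$ gives $g(t)-z=O(t^{p/(p+1)})=O(\sqrt t)$.

(iv) To evaluate $I_k(u)$, discard the part of the integral above a cutoff $y_{\max}$. This part is at most $\varphi(y_{\max})u^{k+1}/(k+1)$, so a cutoff polynomial in $N$ and $\log(2+u)$ suffices. On the remaining interval, replace $\varphi$ by a Taylor polynomial of polynomial degree, and integrate in closed form. The numbers $z$ and $g(t)$ are then found by bisection, and $A,B,C$ by (15). By (iii), $2^{-\mathrm{poly}}\le g(t)-z\le2^{\mathrm{poly}}$. All denominators and derivatives involved are therefore controlled within factors $2^{\mathrm{poly}}$, and polynomially many additional bits of precision suffice. ∎

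## Appendix B. Proofs for Section 3

*Proof of Lemma 2.* Let $\sigma:=\sigma(w)$, $t:=\theta|w|/\sigma$, $x:=\Sigma w/\sigma^2$ and $y:=w/|w|^2$. Then $\nabla t=t(y-x)$, and
$$\nabla R=A\,\nabla\sigma+\theta g'(t)\,\nabla|w|=\sigma(Ax+By).$$
Differentiating again and using $A'=-tg''$ gives
$$\nabla^2R=\sigma\Big[A\Big(\frac\Sigma{\sigma^2}-xx^\top\Big)+B\Big(\frac I{|w|^2}-yy^\top\Big)-C\,(x-y)(x-y)^\top\Big].$$
Statement (i) follows by substitution.

On the set in (ii), the scalars $\sigma$, $|w|$ and $t$ stay in fixed compact subsets of $(0,\infty)$. These scalars and the vectors $x,y$ are bounded and Lipschitz in $(w,\Sigma)$, with constants independent of the dimension. Since $A,B,C$ are smooth, the same holds for the displayed matrix. ∎

## Appendix C. Proofs for Section 4

*Proof of Lemma 5.* The variables are $\tau\ge0$ and $x_i^\pm\ge0$ for $1\le i\le n$, where $x_i^\pm$ represent literals as in Lemma 3. Write $r_i:=x_i^++x_i^-$, $u_i:=x_i^+-x_i^-$, and $u_{n+1}:=0$. Impose
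$$r_i\le\tau,\qquad u_{i+1}=2r_i-\tau\qquad(1\le i\le n).$$
For each clause, require that the sum of $2^{n+1-i}x_i^\pm$ over its literals be at least $\tau$. Define
$$s:=u_1,\qquad\lambda:=\sum_{i=1}^n4^{1-i}(r_i-\tau/4).$$

The equations give $u_i^2=u_{i+1}^2/4+\tau(r_i-\tau/4)-4x_i^+x_i^-$. Multiplying by $4^{1-i}$ and summing over $i$, we obtain
$$\tau\lambda-s^2=\sum_{i=1}^n4^{2-i}x_i^+x_i^-.\tag{16}$$

(i) The constraints $r_i\le\tau$ give $|s|\le\tau$ and $\lambda\le\tau$, and force all variables to vanish when $\tau=0$. The remaining inequalities follow from (16).

(ii) Set $\tau=1$, and use the values $x_i^\pm$ from the proof of Lemma 3(i). They satisfy the equations by construction and the inequalities by (3). All the products in (16) vanish, so $\lambda=s^2$.

(iii) Given a feasible point, declare variable $i$ true exactly when $x_i^+\ge x_i^-$. Some clause is violated, and each of its literals is represented by a smallest member of its pair. The clause has at most $n$ literals, so its constraint implies that $\min\{x_i^+,x_i^-\}\ge\tau2^{i-n-1}/n$ for some $i$. The corresponding term of (16) is at least $4^{1-n}\tau^2/n^2$. ∎

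## References

[1] Bogomolov Y, Fiorini S, Maksimenko A, Pashkovich K (2015) Small extended formulations for cyclic polytopes. *Discrete Comput. Geom.* 53.

[2] Chen Z, Kuhn D, Wiesemann W (2024) Data-driven chance constrained programs over Wasserstein balls. *Oper. Res.* 72.

[3] Chen Z, Xie W (2021) Sharing the value-at-risk under distributional ambiguity. *Math. Finance* 31.

[4] El Ghaoui L, Oks M, Oustry F (2003) Worst-case value-at-risk and robust portfolio optimization: A conic programming approach. *Oper. Res.* 51.

[5] Fearnley J, Goldberg PW, Hollender A, Savani R (2023) The complexity of computing KKT solutions of quadratic programs. arXiv:2311.13738.

[6] Gao R, Kleywegt AJ (2023) Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.* 48. arXiv:1604.02199.

[7] Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization* (Springer).

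[8] Impagliazzo R, Paturi R (2001) On the complexity of $k$-SAT. *J. Comput. System Sci.* 62.

[9] Jiang R, Guan Y (2016) Data-driven chance constrained stochastic program. *Math. Programming* 158.

[10] Kataoka S (1963) A stochastic programming model. *Econometrica* 31.

[11] Lin M, Sinnamon G (2011) A condition for convexity of a product of positive definite quadratic forms. *SIAM J. Matrix Anal. Appl.* 32.

[12] Pardalos PM, Vavasis SA (1991) Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.* 1.

[13] Schrijver A (1986) *Theory of Linear and Integer Programming* (Wiley).

[14] Shen H, Jiang R (2021) Convex chance-constrained programs with Wasserstein ambiguity. Preprint version, arXiv:2111.02486.

[15] Sherali HD, Adams WP (1990) A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3.

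[16] Vavasis SA (1992) Approximation algorithms for indefinite quadratic programming. *Math. Programming* 57.

[17] Xie W, Ahmed S (2020) Bicriteria approximation of chance-constrained covering problems. *Oper. Res.* 68.

[18] Yarotsky D (2017) Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.

[19] Standard quadratic programming is NP-hard with one negative direction (2026). Preprint, arXiv:2612.16731.
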